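# Memory, Passes, and Reliability Tradeoffs in Decoding Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The working memory needed to decode near capacity is studied for arbitrary codes, when the decoder scans the received word $r$ times and releases each message bit once. Let $n$ be the block length, $\delta$ the gap to capacity and $p$ the block error probability, with $\delta,p$ small and $n\ge(r/\delta)^8\ln(1/p)$. It is shown that, on every discrete memoryless channel of positive dispersion, the least memory for one pass is $\Theta(\delta^{-2}\ln n+\delta^{-2}\ln(1/p))$ bits. On the binary erasure channel, the least memory for any fixed $r\ge2$ is $\Theta(\delta^{-2}\ln n+\delta^{-1}\ln(1/p))$, and the best error exponent per bit of memory is $\Theta(\delta^2)$ for $r=1$ and $\Theta(r\delta)$ for every $r\ge2$. On other discrete channels of positive dispersion the same lower bounds hold, and the upper bound for fixed $r$ has $\delta^{-2^r/(2^r-1)}$ in place of $\delta^{-1}$. On all these channels, the least Thompson energy per bit of a serial read-once decoding circuit is $\Theta(\delta^{-2}\ln(1/p))$ when $p$ is sufficiently small in terms of $\delta$.

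## I. Introduction

Continuing the study of serial decoders by Blake and Kschischang [1], [2], we ask how much a decoder must remember in order to operate close to capacity. In Thompson's circuit model [3], every stored bit costs energy in every clock cycle, so memory governs the energy of serial decoding. We also allow several passes over the received word, as is possible when it resides in an external store.

**Definition 1.** An *$(n,\delta,p)$-scheme* for a channel of capacity $C$ nats consists of an encoder that maps $k\ge n(C-\delta)/\ln2$ uniform bits to $n$ channel inputs, and a decoder with block error probability at most $p$.

We show that a one-pass decoder needs $\Omega(\delta^{-2}\ln(n\delta^2/p))$ bits of memory. This holds on every memoryless channel with finite input alphabet and positive dispersion, for small $\delta,p$ and $n\ge\delta^{-2}$. The code and the amount of computation are unrestricted, and the decoder may choose the order of its outputs as it goes.

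A second pass changes the answer. On the binary erasure channel (BEC), for $n\ge(r/\delta)^8\ln(1/p)$, the least memory is

$$
\begin{aligned}
&\Theta\big(\delta^{-2}\ln n+\delta^{-2}\ln(1/p)\big)&&\text{for } r=1,\\
&\Theta\big(\delta^{-2}\ln n+\delta^{-1}\ln(1/p)\big)&&\text{for each fixed } r\ge2.
\end{aligned}
$$

On a general discrete memoryless channel (DMC), we achieve the coefficients $\delta^{-4/3},\delta^{-8/7},\dots$ of $\ln(1/p)$ with $2,3,\dots$ passes. We do not prove that these intermediate exponents are optimal.

The two scales have a simple interpretation. With probability about $p$, a stretch of order $\delta^{-2}\ln(1/p)$ symbols delivers too little information, and the shortfall is of order $\delta^{-1}\ln(1/p)$. A two-pass erasure decoder can fetch just the shortfall. A one-pass decoder needs memory proportional to the whole stretch.

Section II reviews earlier work. Sections III and IV give the lower and upper bounds on memory, and Section V treats serial circuits. Sections VI and VII discuss limitations and open questions.

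*Notation:* Information is in nats, $h$ is the binary entropy function, and $\|P-Q\|$ is total variation distance. The positive constants $c,K$ may change from line to line. They, the thresholds $\delta_0,p_0$, and the constants in $O,\Omega,\Theta$ depend only on the channel unless stated otherwise.

## II. Prior Related Work: Resource Bounds for Good Decoders

Complexity bounds valid for all codes go back to Savage [4] and, for circuit layouts, to [5] and [6]. For serial decoders, [1] proves energy $\Omega(\ln(1/p))$ per bit. The bound $\Omega(\ln n)$ of [2] gives $\Omega(\ln(1/\delta))$ near capacity. Theorem 4 replaces this logarithmic dependence on the gap by a quadratic one. Blake [7] recently matched the fully parallel bounds of [1] up to polylogarithmic factors on a binary symmetric channel.

Block length must be of order $\delta^{-2}\ln(1/p)$ [8], and so must decoding delay [9], [10]. For the encoder of a convolutional code, Viterbi's exponent gives the smaller order $\delta^{-1}\ln(1/p)$ [11]. Sahai and Grover [12] bound the neighbourhood that a message-passing decoder must examine. These results do not determine decoder memory, since a small state can depend on arbitrarily old symbols.

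Merhav [13] proves distortion bounds for finite-state decoders of individual sequences. Gupta, Guruswami and Singhal [14] study one-pass decoding against a constant fraction of adversarial errors, where sublinear memory forces vanishing rate. For small-space decoding with random access, see [15].

We borrow several ideas. Perturbing the channel is the method of [9], [10], [12]. Lemma 2 is an inequality in the spirit of the area theorem [17], and Lemma 4 is a quantitative form of double Markovity [18]. The near independence of the outputs of good codes is due to Shamai and Verdú [19]. The constructions use Massey's orthogonal parity checks [20] and Blokh–Zyablov concatenation [21].

## III. Multi-Pass Model

### A. Decoder Model

The channel $W$ is memoryless, with finite input alphabet $\mathcal X$ and a standard Borel output space. After merging letters, its output laws $W_x$ are distinct. Let $Q$ be the capacity-achieving output law, so that $D(W_x\|Q)\le C$ for all $x$, and put $\imath_x=\ln(dW_x/dQ)$.

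We assume throughout that $W$ has *positive dispersion*: every capacity-achieving input law gives positive mass to some $x$ for which $\imath_x$ is not constant under $W_x$. Examples are the nontrivial erasure and binary symmetric channels, and the Gaussian channel with a finite constellation.

**Definition 2.** An *$r$-pass decoder with memory $S\ge1$* has a state in $\{0,1\}^S$, with a fixed initial value, and reads $Y_1,\dots,Y_n$ in order $r$ times. At each step, an arbitrary function of the step number, state and current symbol gives the next state and a list of released pairs (message index, bit value). Each index is released exactly once, whatever sequence of $rn$ symbols is presented.

The step number and state determine the set of indices released so far. Indeed, two histories that reach the same state can be given the same continuation. Randomized decoders are covered by fixing their coins.

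### B. Definitions and Lemmas

We use three elementary facts. First, a discrete variable that is a function of $V$ and also a function of $V'$ has entropy at most $I(V;V')$. Second, for discrete $\xi$,

$$|I(V;V'\mid O,\xi)-I(V;V'\mid O)|\le H(\xi).\tag{1}$$

Third, if $V,V'$ lie in a finite set $\mathcal V$ and the laws of $(V,O)$ and $(V',O')$ are at distance $\theta$, then

$$|H(V\mid O)-H(V'\mid O')|\le h(\theta)+\theta\ln|\mathcal V|.\tag{2}$$

For (2), take a maximal coupling and condition on whether the two pairs agree. Recall also that $h(\theta)\le2\sqrt\theta$.

**Lemma 1** (Liu, van Handel and Verdú). *If $X^n$ is uniform on a code with $\mathsf M$ words and maximal error probability at most $1/2$, then $I(X^n;Y^n)\ge\ln\mathsf M-2\sqrt{|\mathcal X|n}-1$.*

*Proof:* Apply [16, Theorem 3.2] with the average of the $W_x$ as reference measure. All densities are then at most $|\mathcal X|$. ∎

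Let $\psi(x,y)$ satisfy $|\psi|\le1$ and $\int\psi(x,y)W_x(dy)=0$. For $0\le\eta\le1/2$, define the channel

$$W_x^\eta(dy)=(1+\eta\psi(x,y))W_x(dy).$$

**Lemma 2.** *Let $\mathbf X\in\mathcal X^m$ and $O$ have any joint law, and let $\mathbf Y^\eta$ be obtained by sending $\mathbf X$ through $W^\eta$ with fresh noise. Then $F(\eta)=H(\mathbf X\mid O,\mathbf Y^\eta)$ satisfies*

$$|F(\eta_0)-F(0)|\le2\int_0^{\eta_0}\sum_{i=1}^mH(X_i\mid O,\mathbf Y^\eta)\,d\eta.$$

*Proof:* Give each coordinate its own parameter. Changing one parameter by $\epsilon$ multiplies the joint density by a factor between $(1+2\epsilon)^{-1}$ and $1+2\epsilon$. Each $H(X_i\mid O,\mathbf Y)$ is the minimum of an expected nonnegative logarithmic loss, so it changes by a factor in the same range. In

$$H(\mathbf X\mid O,\mathbf Y)=H(X_i\mid O,\mathbf Y)+H(\mathbf X\mid X_i,O,(Y_j)_{j\ne i}),$$

the last term does not depend on the $i$th parameter. Changing the parameters one at a time therefore gives

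$$|F(\eta+\epsilon)-F(\eta)|\le2\epsilon(1+2\epsilon)^m\sum_iH(X_i\mid O,\mathbf Y^\eta).$$

Sum over a partition of $[0,\eta_0]$ and let its mesh tend to zero. ∎

**Lemma 3.** *There are $\psi$ and $v,\tau,\eta_1>0$ such that, for $0\le\eta\le\eta_1$, the capacity of $W^\eta$ is at most $C-v\eta$, and $\|W_x^\eta-W_{x'}^\eta\|\ge\tau$ whenever $x\ne x'$.*

*Proof:* Take $\psi(x,\cdot)=-\frac12(\tanh\imath_x-\mathbb E_{W_x}\tanh\imath_x)$. The number $v_x=\frac12\operatorname{Cov}_{W_x}(\tanh\imath_x,\imath_x)$ is nonnegative, and is positive unless $\imath_x$ is constant. Using $\ln(1+u)\le u$, every input law $P$ satisfies

$$I(P,W^\eta)\le\sum_xP(x)D(W_x^\eta\|Q)\le C-\eta\sum_xP(x)v_x+\eta^2.$$

Let $3v>0$ be the minimum of $\sum_xP(x)v_x$ over the compact set of capacity-achieving laws. The display suffices when $\sum_xP(x)v_x\ge2v$ and $\eta\le v$.

On the compact set where this sum is at most $2v$, the value $I(P,W)$ is bounded away from $C$. Lemma 2 gives $|I(P,W^\eta)-I(P,W)|\le2\eta\ln|\mathcal X|$, which settles this case for small $\eta$. The last claim follows from $\|W^\eta_x-W_x\|\le\eta$. ∎

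We fix this $\psi$ and assume $\eta\le\eta_1$ from now on.

**Lemma 4.** *Let $\mathbf Y$ be the output of $W^\eta$ on $\mathbf X\in\mathcal X^m$, and let $U$ be any finite-valued random variable. There are functions $f_i$ with*

$$\sum_i\Pr[f_i(U,\mathbf Y)\ne X_i]\le4\tau^{-2}\big(I(\mathbf X;\mathbf Y\mid U)+I(U;\mathbf Y\mid\mathbf X)\big).$$

*Remark 1.* A statistic that keeps nearly all the information and nearly none of the noise allows most of the transmitted symbols to be recovered.

*Proof:* Let $P_i$ be the law of $Y_i$ given $(U,Y^{i-1})$, and $P_i^+$ its law given $(\mathbf X,U,Y^{i-1})$. By the chain rule,

$$\sum_i\mathbb E\,D(P_i^+\|P_i)=I(\mathbf X;\mathbf Y\mid U),\qquad\sum_i\mathbb E\,D(P_i^+\|W^\eta_{X_i})=I(U;\mathbf Y\mid\mathbf X).$$

The triangle and Pinsker inequalities give

$$\|P_i-W^\eta_{X_i}\|^2\le D(P_i^+\|P_i)+D(P_i^+\|W^\eta_{X_i}).$$

Let $f_i$ return the letter $x$ for which $W^\eta_x$ is nearest to $P_i$. An error forces $\|P_i-W^\eta_{X_i}\|\ge\tau/2$, and Markov's inequality finishes the proof. ∎

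Now fix an $(n,\delta,p)$-scheme with $n\ge\delta^{-2}$ and $p\le1/4$, whose decoder makes $r$ passes with memory $S$. Discard the worse half of the messages. The message $M\in\{0,1\}^k$ then has entropy $(k-1)\ln2$, and each of its values is decoded incorrectly with probability at most $2p$. Since $\sqrt n\le\delta n$, Lemma 1 gives

$$I(X^n;Y^n)\ge n(C-K\delta).\tag{3}$$

Given an integer $m\le n$, divide the positions into $N=\lfloor n/m\rfloor$ consecutive *windows* of lengths between $m$ and $2m$. Write $\mathbf X_w,\mathbf Y_w$ for the symbols in window $w$, and $\mathbf Y_{<w},\mathbf Y_{>w}$ for the outputs on either side. The chain rule and (3) give

$$\sum_wI(\mathbf Y_w;\mathbf Y_{<w})=\sum_wI(\mathbf Y_w;\mathbf Y_{>w})=\sum_wI(\mathbf X_w;\mathbf Y_w)-I(X^n;Y^n)\le K\delta n.\tag{4}$$

**Definition 3.** Let $\mathbf Y^\eta_w$ be a fresh output of $W^\eta$ on $\mathbf X_w$. The *original run* of the decoder reads $Y^n$. The *$w$th perturbed run* reads $(\mathbf Y_{<w},\mathbf Y_w^\eta,\mathbf Y_{>w})$. Its error probability is $p_w$, and $\bar p=N^{-1}\sum_wp_w$. The lists of states at the starts of the passes are $Z$ in the original run and $Z'_w$ in the perturbed run.

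**Lemma 5.** *Let each $O_w$ be a function of $Y^n$, and let $0<\eta_0\le\eta_1$. If $\sum_wI(\mathbf X_w;\mathbf Y_w^0\mid O_w)\ge n(C-v\eta_0/2)$, then for some $\eta\le\eta_0$,*

$$\sum_w\sum_{i\in w}H(X_i\mid O_w,\mathbf Y_w^\eta)\ge vn/4.$$

*Proof:* At $\eta_0$ the sum of mutual informations is at most $n(C-v\eta_0)$, by Lemma 3. Thus $\sum_wH(\mathbf X_w\mid O_w,\mathbf Y_w^\eta)$ increases by at least $v\eta_0n/2$ between $0$ and $\eta_0$. Apply Lemma 2. ∎

**Lemma 6.** $\bar p\le2p+\sqrt{2p\,e^{2m\eta^2}/N}$.

*Proof:* The likelihood ratio of the $w$th perturbation is $\Lambda_w=\prod_{i\in w}(1+\eta\psi(X_i,Y_i))$. Given $M$, these ratios are independent, with mean $1$ and second moment at most $e^{2m\eta^2}$. Their average $\bar\Lambda$ has variance at most $e^{2m\eta^2}/N$. Apply Cauchy–Schwarz to

$$\bar p=\Pr[\text{error}]+\mathbb E[1_{\text{error}}(\bar\Lambda-1)].\qquad∎$$

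The next lemma is the central step. Its proof shows that a decoder with little memory cannot move the work of a perturbed window elsewhere.

**Lemma 7.** *Put $s=rS$ if $N\ge2$ and $s=1$ if $N=1$, and let $\omega=\delta+p+\bar p+s/m$. There is a constant $K_0$ such that*

$$\eta\le K_0\,\omega,\tag{5}$$

$$\sum_w\sum_{i\in w}H(X_i\mid Z'_w,\mathbf Y_{<w},\mathbf Y_w^\eta)\le K_0\,n\sqrt\omega.\tag{6}$$

*Proof:* Fix $w$. Let $\xi$ record which of the two runs succeed. If $N\ge2$, let it also record the states of both runs at the start of each pass and at each entry to and exit from window $w$. Then $H(\xi)\le6s$.

For each run, $\xi$ determines which indices are released while the decoder reads positions before, inside and after the window. The values released in each of these three regions are functions of $\xi$ and the symbols in that region.

Let $B_w$ be the set of indices released inside the window by the original run if that run succeeds, and the empty set otherwise. Since

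$$(k-1)\ln2=H(M)\le H(\xi)+H(M_{B_w}\mid\xi)+(k-\mathbb E|B_w|)\ln2,$$

we have

$$H(M_{B_w}\mid\xi)\ge\mathbb E|B_w|\ln2-Ks.\tag{7}$$

If the perturbed run succeeds, split $B_w$ into $B^-,B^0,B^+$ according to whether that run releases the index before, inside or after the window, and put $B^*=\emptyset$. If it fails, put $B^*=B_w$ and leave the other three sets empty. All four sets are functions of $\xi$.

Given $\xi$, the string $M_{B^-}$ is a function of $\mathbf Y_w$ and also a function of $\mathbf Y_{<w}$. The analogous statement holds for $B^+$. By (1),

$$H(M_{B^-}\mid\xi)+H(M_{B^+}\mid\xi)\le I(\mathbf Y_w;\mathbf Y_{<w})+I(\mathbf Y_w;\mathbf Y_{>w})+Ks.\tag{8}$$

Given $\xi$, the string $M_{B^*}$ is a function of $M$ and also of $\mathbf Y_w$. It is empty unless the perturbed run fails. Hence

$$H(M_{B^*}\mid\xi)\le I(M_{B^*};\mathbf X_w\mid\xi)+I(M;\mathbf Y_w\mid\mathbf X_w,\xi)\le Kmp_w+Ks.\tag{9}$$

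Let $B'$ be the set of all indices that the perturbed run releases inside the window, and let $U_w=(B',M_{B'})$. As $U_w$ is a function of $(M,\xi)$,

$$I(U_w;\mathbf Y_w^\eta\mid\mathbf X_w)\le H(\xi).\tag{10}$$

Given $\xi$, the string $M_{B^0}$ is a function of $U_w$ and also of $\mathbf Y_w^\eta$. Thus $I(U_w;\mathbf Y^\eta_w)\ge H(M_{B^0}\mid\xi)-H(\xi)$.

Sum this over $w$, using (4), (7)–(9) and $\sum_w\mathbb E|B_w|\ge(1-2p)k$. We obtain

$$\sum_wI(U_w;\mathbf Y_w^\eta)\ge nC-K\omega n.$$

Now use the identity $I(\mathbf X;\mathbf Y\mid U)=I(\mathbf X;\mathbf Y)+I(U;\mathbf Y\mid\mathbf X)-I(U;\mathbf Y)$. With (10) and Lemma 3, it gives

$$0\le\sum_wI(\mathbf X_w;\mathbf Y_w^\eta\mid U_w)\le(K\omega-v\eta)n.\tag{11}$$

This proves (5).

By (10), (11) and Lemma 4, the symbols of each window can be estimated from $(U_w,\mathbf Y^\eta_w)$ with at most $K\omega n$ expected errors in total. When the perturbed run succeeds, $U_w$ is exactly what it releases inside the window. That output is a function of $(Z'_w,\mathbf Y_{<w},\mathbf Y^\eta_w)$. Using it in place of $U_w$ adds at most $2n\bar p$ expected errors.

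By Fano's inequality, a symbol estimated with error probability $e_i$ has conditional entropy at most $K\sqrt{e_i}$. Cauchy–Schwarz now gives (6). ∎

### C. Main Lower Bound Results

**Theorem 1.** *Let $W$ have finite input alphabet and positive dispersion. There are $c,\delta_0,p_0>0$ with the following property. Suppose an $(n,\delta,p)$-scheme with $\delta\le\delta_0$, $p\le p_0$ and $n\ge\delta^{-2}$ has an $r$-pass decoder with memory $S$.*

*(a) If $r=1$, then $S\ge c\,\delta^{-2}\ln(n\delta^2/p)$.*

*(b) If $p\le\delta^4$, then $rS\ge c\,\delta^{-1}\ln(1/p)$.*

*(c) If $n\ge\delta^{-8}$, then $rS\ge c\,\delta^{-2}\ln n$.*

*Proof:* Let $\eta_0=\kappa\delta$ for a sufficiently large constant $\kappa>4K_0+1$. Put $a=1/(32\kappa^2)$, and choose $\gamma\in(0,1)$ with $2K_0\sqrt\gamma\le v/8$. Finally take $\delta_0,p_0<\gamma$ sufficiently small.

In each part, let $L$ be the logarithm in the claimed bound, and set

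$$m=\min\{n,\lfloor a\delta^{-2}L\rfloor\}.$$

Then $m\ge1/\delta$ and $e^{2m\eta_0^2}\le e^{L/16}$. It suffices to prove $s/m>\gamma$ in (a) and (c), and $s/m>\delta$ in (b). Either inequality excludes $N=1$, so that $s=rS$ and $m=\lfloor a\delta^{-2}L\rfloor$.

*(a)* Since $N\ge n\delta^2/(2aL)$ and $L\ge\ln(1/p_0)$, Lemma 6 gives

$$\bar p\le2p+\sqrt{4aLe^{-15L/16}}\le\gamma\qquad\text{for all }\eta\le\eta_0.$$

Suppose $s/m\le\gamma$. Then $\omega\le4\gamma$, and the left side of (6) is at most $vn/8$ for all $\eta\le\eta_0$. With one pass, $Z'_w$ is constant.

On the other hand, $\sum_wI(\mathbf X_w;\mathbf Y^0_w\mid\mathbf Y_{<w})=I(X^n;Y^n)$. By (3), Lemma 5 applies with $O_w=\mathbf Y_{<w}$. It makes the same sum at least $vn/4$ for some $\eta$, a contradiction.

*(b)* At $\eta=\eta_0$, Lemma 6 gives $\bar p\le2p+\sqrt{2p^{15/16}}\le\delta$. By (5), $\kappa\delta\le K_0(3\delta+s/m)$. Hence $s/m>\delta$.

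*(c)* Here $m\le n^{1/4}\ln n$ and $N\ge\sqrt n$, so Lemma 6 gives $\bar p\le\gamma$. Suppose $rS\le\gamma m$. The left side of (6) is again at most $vn/8$ for all $\eta\le\eta_0$. We show that $Z'_w$ can be replaced by $Z$.

Put $O_w=(Z,\mathbf Y_{<w})$. Let $\mu_w$ and $\nu_w$ be the laws of $(M,O_w,\mathbf Y_w)$ and $(M,O_w,\mathbf Y^0_w)$, and let $\theta_w=\|\mu_w-\nu_w\|$. We have

$$\sum_wD(\mu_w\|\nu_w)=\sum_wI(Z;\mathbf Y_w\mid M,\mathbf Y_{<w})\le H(Z)\le m.$$

Pinsker's inequality therefore gives

$$\frac1N\sum_w\theta_w\le\sqrt{\frac m{2N}}\le\frac m{\sqrt n}\le n^{-1/8}\le\delta.\tag{12}$$

The laws of $(M,Z'_w,\mathbf Y_{<w},\mathbf Y_w^\eta)$ and $(M,Z,\mathbf Y_{<w},\mathbf Y_w^\eta)$ are $\Lambda_w\mu_w$ and $\Lambda_w\nu_w$. By Cauchy–Schwarz, their distance is at most

$$\frac12\left(\int\Lambda_w^2\,d(\mu_w+\nu_w)\right)^{1/2}(2\theta_w)^{1/2}\le\sqrt{\theta_wn^{1/16}}.$$

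Thus (2), (12) and concavity give, for every $\eta\le\eta_0$,

$$\sum_w\sum_{i\in w}H(X_i\mid O_w,\mathbf Y_w^\eta)\le vn/8+Kn^{63/64}<vn/4.\tag{13}$$

It remains to check the hypothesis of Lemma 5. By the chain rule,

$$I(\mathbf X_w;\mathbf Y_w\mid O_w)\ge I(\mathbf X_w;\mathbf Y_w\mid\mathbf Y_{<w})-I(Z;\mathbf Y_w\mid\mathbf Y_{<w}).$$

Sum over $w$ and replace $\mathbf Y_w$ by $\mathbf Y^0_w$ using (2). By (3) and (12),

$$\sum_wI(\mathbf X_w;\mathbf Y_w^0\mid O_w)\ge I(X^n;Y^n)-H(Z)-N-Km\sum_w\theta_w\ge n(C-K\delta).$$

This last $K$ does not depend on $\kappa$. So Lemma 5 applies and contradicts (13). ∎

*Remark 2.* The absence of feedback is essential. With feedback on the BEC, each bit can be repeated until it arrives, and the decoder needs only a counter of $O(\ln n)$ bits.

## IV. Upper Bounds on Decoder Memory

### A. Erasure Channels

Between two consecutive visits to a block, the decoder sees every other block once. It can use this interval to collect only the information that the block lacks.

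**Theorem 2.** *Consider a BEC with erasure probability $\varrho\in(0,1)$. For $\delta\le\delta_0$, $p\le p_0$, $r\ge2$ and $n\ge(r/\delta)^8\ln(1/p)$, there is an $(n,\delta,p)$-scheme with an $r$-pass decoder of memory*

$$S\le K\left(\frac{\ln(1/p)}{r\delta}+\frac{r^2\ln n}{\delta^2}\right).$$

*The constants do not depend on $r$. For $r=2$, the bits are released in order at fixed times.*

*Proof:* For a large constant $K$, set

$$\epsilon=\frac\delta5,\qquad t=\left\lceil\frac r\epsilon\right\rceil,\qquad b=\left\lceil K\Big(\frac{\ln(1/p)}{r\epsilon}+t^2\ln n\Big)\right\rceil,\qquad\ell=\lfloor b(1-\varrho-2\epsilon)\rfloor.$$

*Inner code.* A block carries $u\in\mathbb F_2^\ell$ as $Gu\in\mathbb F_2^b$. Its *deficiency* $d$ is the dimension of the kernel of the unerased rows of $G$. Call the block *bad* if $d>0$, and *good* otherwise.

If $G$ is uniformly random and $\nu$ rows survive, the mean of $2^d-1$ is at most $2^{\ell-\nu}$. Jensen's inequality and Hoeffding's lemma give

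$$\mathbb E(2^d-1)^\epsilon\le\mathbb E\,2^{\epsilon(\ell-\nu)}\le2^{-2\epsilon^2b}e^{\epsilon^2b/8}\le e^{-\epsilon^2b}.$$

Fix a $G$ that attains this bound. Then $\Pr[d>0]\le e^{-\epsilon^2b}\le n^{-2}$ and $\mathbb E\,2^{\epsilon d}\le1+1/n$. Over at most $n$ independent blocks, indexed by $z$,

$$\Pr[\text{at least }t\text{ are bad}]\le e^{-t\epsilon^2b/2},\qquad\Pr\Big[\sum_zd_z>(r-1)b\Big]\le e\cdot2^{-\epsilon(r-1)b}.\tag{14}$$

Both bounds are at most $p/2$. The decoder below succeeds whenever neither event occurs.

*Repair information.* There are $b$ binary matrices of size $(\ell+2)\times\ell$ such that, for every erasure pattern, the first $d+2$ rows of one of them are injective on the kernel. Indeed, a random matrix fails with probability at most $1/4$, and $2^b4^{-b}<1$.

For a bad block $z$, choose such a matrix. Pad the resulting $d_z+2$ bits to $t$ symbols over the smallest adequate binary extension field with at least $2t$ elements. Encode them by a $[2t,t]$ Reed–Solomon code.

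This defines $\mathbb F_2$-linear maps $\phi_{z,1},\dots,\phi_{z,2t}$ of total output length $2d_z+O(t\ln n)$. Any $t$ of the values $\phi_{z,a}(u_z)$, together with the received block, determine $u_z$. The maps are specified by $d_z$ and the index of the matrix, which take $O(\ln n)$ bits.

*Outer code.* Choose a prime $q$ between $2t/\epsilon$ and $4t/\epsilon$. Index $q^2$ blocks by $\mathbb F_q^2$, and require the vectors $u_z$ to sum to zero on every line of slope $1,\dots,2t$. There are $2tq\le\epsilon q^2$ such lines. Hence some set of at least $(1-\epsilon)q^2$ blocks can carry message bits freely.

Transmit as many of these arrays as fit in length $n$. The unused length is at most

$$q^2b\le K\big(r\delta^{-5}\ln(1/p)+r^4\delta^{-6}\ln n\big)\le K\delta n\big(\delta^2+n^{-1/8}\ln n\big)\le\epsilon n.$$

The rate is therefore at least $1-\varrho-5\epsilon$ bits per symbol.

*Decoder.* The decoder buffers one block at a time. During the first pass it lists the bad blocks and their maps. On first reading a bad block $z$, it assigns it to batch

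$$j=\Big\lceil b^{-1}\sum_{z'\le z}d_{z'}\Big\rceil\in\{1,\dots,r-1\},$$

where blocks are ordered by transmission time. Each batch has total deficiency at most $2b$.

Between reading $z$ in pass $j$ and reading it in pass $j+1$, the decoder maintains $2t$ sums. The $a$th is the sum of $\phi_{z,a}(u_{z'})$ over the good blocks $z'$ on the line of slope $a$ through $z$. If that line has no other bad block, the sum equals $\phi_{z,a}(u_z)$.

Each other bad block lies on at most one of these lines. So at least $t$ sums are correct, and the list of bad blocks identifies them. The decoder recovers $u_z$ in pass $j+1$ and releases any message bits it carries. Message bits in good blocks are released in pass 2.

At most two batches are active at once, so the memory is $O(b+t^2\ln n)=O(b)$. If a limit in (14) is exceeded, the decoder stops extending its list and treats the remaining blocks as good, guessing where necessary. The list then still fixes all release times, as Definition 2 requires. ∎

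### B. General Discrete Memoryless Channels

On other channels a received block need not reveal how much information it lacks. We supply that information in layers of increasing size, one layer per pass.

**Lemma 8.** *For every DMC there is $\alpha>0$ with the following property. Let $0<\Delta_1<\dots<\Delta_{J+1}=1$ and $b\Delta_1^2\ge K\ln(2J)$. There is a code of length $b$ whose message has layers $u_1,\dots,u_J$ of*

$$\ell_j=\lfloor bC(\Delta_{j+1}-\Delta_j)/\ln2\rfloor$$

*bits. For each $j$, a decoder $\mathsf D_j$ that is given the channel output and $u_1,\dots,u_{j-1}$ recovers the other layers with average error probability at most $e^{-\alpha b\Delta_j^2}$.*

*Proof:* Draw the codebook from a capacity-achieving input law. The unknown layers have rate at most $C(1-\Delta_j)$. Threshold decoding at information density $bC(1-\Delta_j/2)$ has mean error at most $2e^{-cb\Delta_j^2}$, by Hoeffding's inequality and the union bound. By Markov's inequality, one codebook meets all $J$ bounds within a factor $2J$. The hypothesis on $b$ absorbs this factor. ∎

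**Theorem 3.** *Fix a DMC and $r\ge1$, and allow constants to depend on $r$. For $\delta\le\delta_0$, $p\le p_0$ and $n\ge\delta^{-8}\ln(1/p)$, there is an $(n,\delta,p)$-scheme with an $r$-pass decoder that releases its bits at fixed times and has memory*

$$S\le K\big(\delta^{-2^r/(2^r-1)}\ln(1/p)+\delta^{-2}\ln n\big).$$

*Proof:* Put $\epsilon=\delta/(2C+2)$ and $\lambda=\epsilon^{-1/(2^r-1)}$, so that $\lambda\ge2$ for small $\delta$. Let $\Delta_j=\epsilon\lambda^{2^{j-1}-1}$ for $1\le j\le r+1$. Then $\Delta_{r+1}=1$, and every ratio $\Delta_{j+1}/\Delta_j^2$ equals $\sigma=\epsilon^{-2^r/(2^r-1)}$.

Use $N=\lfloor n/b\rfloor$ blocks of the code of Lemma 8, with $J=r$ and

$$b=\lceil K(\sigma\ln(1/p)+\epsilon^{-2}\ln n)\rceil.$$

The $j$th layers of the blocks form a vector over $\mathbb F_{2^{\ell_j}}$, a field with more than $N$ elements. Constrain this vector to a coset of a Reed–Solomon code that corrects $t_j=\lceil1/\Delta_{j+1}\rceil-1$ errors. This costs $2t_j\ell_j=O(b)$ bits, and $t_r=0$. The message occupies the first $N-2t_j$ symbols of each vector. Since $b=o(\delta n)$ as $\delta\to0$, the rate is at least $C-\delta$.

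With uniformly random cosets, the blocks are independent and uniform. The probability that $\mathsf D_j$, given the true earlier layers, fails on more than $t_j$ blocks is at most

$$\big(ne^{-\alpha b\Delta_j^2}\big)^{t_j+1}\le e^{-\alpha b/(2\sigma)}\le p/r.$$

Fix cosets for which the union of these $r$ events has probability at most $p$.

In pass $j$, the decoder already holds the corrections for layers $1,\dots,j-1$. On each buffered block it runs $\mathsf D_1,\dots,\mathsf D_j$ in turn, applying those corrections, and updates the syndrome of layer $j$. At the end of the pass it computes and stores the error positions and values. These take $t_j(\ell_j+\lceil\log_2n\rceil)=O(b)$ bits. Pass $r$ needs no further correction, so each block is released as it is decoded. ∎

### C. Scaling Rules

Let $S_r(n,\delta,p)$ be the least memory of an $r$-pass decoder in any $(n,\delta,p)$-scheme. Define the error exponent per bit of memory by

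$$\mathcal E_r(\delta)=\limsup_{p\to0}\frac{\ln(1/p)}{\min_{n\ge\delta^{-2}}S_r(n,\delta,p)}.$$

**Corollary 1.** *Let $\delta\le\delta_0$, $p\le p_0$ and $n\ge(r/\delta)^8\ln(1/p)$.*

*(a) On every DMC of positive dispersion, $S_1=\Theta(\delta^{-2}\ln(n/p))$ and $\mathcal E_1(\delta)=\Theta(\delta^2)$.*

*(b) On the BEC, $S_r=\Theta(\delta^{-2}\ln n+\delta^{-1}\ln(1/p))$ for each $r\ge2$, with constants depending on $r$. The lower bound holds on every channel covered by Theorem 1.*

*(c) On the BEC, $\mathcal E_r(\delta)=\Theta(r\delta)$ for all $r\ge2$, with constants independent of $r$.*

*Proof:* Combine Theorems 1–3. For (a), note that $\ln(n\delta^2)\ge\frac34\ln n$. For (b), if $p>\delta^4$, the first term dominates and Theorem 1(c) suffices. To achieve the exponents, take $n=\lceil(r/\delta)^8\ln(1/p)\rceil$, so that $\ln n=o(\ln(1/p))$. ∎

## V. Scaling Rules for Serial Decoding Circuits

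We use the Thompson model of [1], [2]. A circuit of area $A$ holds $O(A)$ bits between clock cycles and uses energy $E=AT$ in $T$ cycles. Each channel symbol is read once and each message bit is released once, at prescribed nodes and cycles. A serial circuit has a constant number of output nodes.

The construction uses layered codes with $\Delta_j=2^{j-J-1}$.

**Definition 4.** A code of length $b$ with layers of $\ell_1,\dots,\ell_J$ bits is an *$(\alpha,\beta)$-ladder* if it has decoders with the error bounds of Lemma 8, its rate is at least $C-\beta\Delta_1$, and $\ell_j\le\beta b\Delta_j$ for all $j$.

Lemma 8 gives an $(\alpha,2C)$-ladder for all large $b$.

**Lemma 9.** *Suppose an $(\alpha,\beta)$-ladder has length $b$, sufficiently large in terms of $\alpha$ and $J$. If $4^J$ divides $N$ and $N<2^{\ell_j}$ for all $j$, then Reed–Solomon concatenation gives an $(\alpha/9,2\beta)$-ladder of length $Nb$. Its $i$th layer has at least $3N\ell_i/4$ bits.*

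*Proof:* Take $N$ blocks, and let $u_{j,z}$ be layer $j$ of block $z$. With $\zeta_j$ primitive in $\mathbb F_{2^{\ell_j}}$, form the coefficients $\sum_{z=1}^Nu_{j,z}\zeta_j^{zg}$ for $g=1,\dots,N$. This transform is invertible. Its first $g$ coefficients are Reed–Solomon syndromes that allow $\lfloor g/2\rfloor$ errors to be corrected.

Let $g_{i,j}=N\min\{1,4^{i-j-1}\}$. For each $j$, freeze the first $g_{1,j}$ coefficients, and place those with $g_{i,j}<g\le g_{i+1,j}$ in the new layer $i$. That layer has

$$\tfrac34N\sum_{j\ge i}4^{i-j}\ell_j\le\tfrac32\beta Nb\Delta_i$$

bits. At most $\beta Nb\Delta_1/2$ bits are frozen.

The new decoder $i$ knows all old layers $j<i$. For $j=i,\dots,J$, it runs $\mathsf D_j$ on every block and corrects layer $j$ from its $g_{i,j}$ known syndromes. If the frozen values are uniform, the blocks are independent and uniform. The probability that the first failure occurs at stage $j$ is then at most

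$$2^N\exp(-\alpha b\Delta_j^2g_{i,j}/2)=2^N\exp(-\alpha Nb\Delta_i^2/8).$$

Sum over $j$, and use Markov's inequality to fix frozen values that serve every $i$. This loses a factor $2J^2$. For large $b$, the resulting bound is at most $\exp(-\alpha Nb\Delta_i^2/9)$. ∎

**Theorem 4.** *Fix a DMC of positive dispersion, and let $\delta\le\delta_0$ and $p\le p_0$.*

*(a) Every decoding circuit of an $(n,\delta,p)$-scheme with $n\ge\delta^{-2}$ has area $A\ge c\,\delta^{-2}\ln(n\delta^2/p)$. If it has $j$ output nodes, then*

$$\frac Ek\ge\frac{c\ln(n\delta^2/p)}{j\,\delta^2}.$$

*(b) If $p$ is sufficiently small in terms of $\delta$, some such scheme has a decoding circuit with one input node, one output node, and $E/k\le K\delta^{-2}\ln(1/p)$.*

*Proof:* *(a)* Number the channel positions in the order in which they are read. At most $A$ symbols enter in one cycle. A one-pass decoder can therefore simulate the circuit with $O(A)$ bits. Apply Theorem 1(a) and $T\ge k/j$.

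*(b) Code.* Let $L=\ln(1/p)$, and choose $J$ so that $\delta/2<8C\Delta_1\le\delta$. Terms written $o(\cdot)$ refer to $L\to\infty$ with $\delta$ fixed.

Start with a ladder of length $\lceil\sqrt{\ln L}\rceil$, and apply Lemma 9 with $4^J\lceil\ln^2L\rceil$ blocks. From now on, $b$, $\ell_j$ and $\mathsf D_j$ refer to the resulting ladder. It has $b=L^{o(1)}$ and $\ell_j\ge\ln^2L$. Each $\mathsf D_j$ is a Boolean circuit of size $L^{o(1)}$, built from lookup tables and short Reed–Solomon decoders.

Apply Lemma 9 again, with $N$ the least multiple of $4^J$ for which $\alpha Nb\Delta_1^2/81\ge L$. The final code has length $n=Nb=\Theta(\delta^{-2}L)$, rate at least $C-\delta$, and error probability at most $p$. We take the last $N-g_{1,j}$ symbols $u_{j,z}$ of each layer as the message.

*Storage.* Keep the received blocks and their estimated layers as $N$ words of $O(b)$ bits, in a cyclic shift register that advances one word at a time. It fits in an $O(b)\times O(N)$ rectangle. The register passes through pipelined copies of $\mathsf D_1,\dots,\mathsf D_J$. These add $L^{o(1)}$ area and stages, since any Boolean circuit has a pipelined layout of polynomial area.

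Layer $j$ is processed in two revolutions. In the first, $\mathsf D_j$ produces tentative symbols and feeds them to a Reed–Solomon unit. In the second, that unit corrects them.

*Reed–Solomon units.* Unit $j$ has $O(N)$ cells side by side. Each cell is an $O(\ell_j)\times O(1)$ strip holding a constant number of field elements and a bit-serial systolic multiplier [22]. A binary tree of height $O(\log N)=O(\ell_j)$ provides broadcast and summation. One inverter computes $x^{-1}=\prod_{g=1}^{\ell_j-1}x^{2^g}$ in depth $O(\log^2\ell_j)$ and area $L^{o(1)}$.

The unit has area $O(N\ell_j)$. In $O(\ell_j)$ cycles it can perform a field operation in every cell, a shift between neighbours, a broadcast, a sum, or an inversion. Syndrome computation, the Berlekamp–Massey algorithm, the Chien search and Forney's formula take $O(N)$ such operations [23]. Branches are handled by broadcasting a flag. Thus layer $j$ takes $O(N\ell_j)$ cycles.

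*Totals.* The schedule is independent of the data and is generated by counters of area $L^{o(1)}$. Pipelined H-trees distribute the control signals at a constant factor in area. The bit-serial wires between units have total length $o(n)$. Loading and unloading take $O(n)$ cycles. Since $\sum_j\ell_j=O(b)$, both $A$ and $T$ are $O(n)$. Hence $E/k=O(n)=O(\delta^{-2}L)$. ∎

## VI. Limitations of Results

The bounds hold up to constant factors, for sufficiently small gap and error probability. For $r\ge2$ we determine the error exponent per bit of memory only on the BEC. Theorem 1 covers continuous outputs, but the upper bounds assume a finite output alphabet.

The multi-pass model does not charge for holding the received word between passes. It fixes the reading order and does not allow a released bit to be revised. It also does not charge for computation within a step, which strengthens the lower bounds but makes Theorems 2 and 3 statements about stored state only. Theorem 4(b) accounts for the entire decoding circuit.

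As in [1], the energy $AT$ assumes that a constant fraction of the circuit is active in each cycle. The area bound does not need this assumption.

## VII. Future Work

The main remaining question is whether the exponents $4/3,8/7,\dots$ of Theorem 3 are optimal on the binary symmetric channel. The erasure construction works because the decoder can see how much information a failed block lacks. A matching converse would seem to require showing that no capacity-approaching code makes this quantity visible under symmetric noise.

It would also be useful to find the leading constant of $\mathcal E_2$ on the BEC and to compare it with Viterbi's exponent [11], which has the same order in the gap.

## References

[1] C. G. Blake and F. R. Kschischang, "Energy, latency, and reliability tradeoffs in coding circuits," arXiv:1602.04026, 2016.

[2] C. G. Blake and F. R. Kschischang, "Energy consumption of VLSI decoders," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

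[3] C. D. Thompson, *A Complexity Theory for VLSI*, Ph.D. thesis, Carnegie Mellon University, 1980.

[4] J. E. Savage, "The complexity of decoders, Part II: Computational work and decoding time," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[5] A. El Gamal, J. W. Greene, and K. F. Pang, "VLSI complexity of coding," *MIT Conf. Advanced Research in VLSI*, 1984.

[6] P. Grover, A. Goldsmith, and A. Sahai, "Fundamental limits on the power consumption of encoding and decoding," *Proc. IEEE ISIT*, 2012.

[7] C. Blake, "Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture," arXiv:2611.07336, 2026.

[8] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] M. S. Pinsker, "Bounds of the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, 1967.

[10] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, 2008.

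[11] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[12] A. Sahai and P. Grover, "The price of certainty: 'Waterslide curves' and the gap to capacity," Tech. Rep. UCB/EECS-2008-1, 2008.

[13] N. Merhav, "On the data processing theorem in the semi-deterministic setting," arXiv:1304.0183, 2013.

[14] M. Gupta, V. Guruswami, and M. Singhal, "Tight bounds for stream decodable error-correcting codes," *Proc. CCC*, 2025.

[15] D. Fathollahi, N. Ron-Zewi, and M. Wootters, "Time- and space-efficient list decoding up to capacity," arXiv:2608.15937, 2026.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2; arXiv:1812.10129.

[17] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

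[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[19] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[20] J. L. Massey, *Threshold Decoding*, MIT Press, 1963.

[21] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Peredachi Inf.*, vol. 10, 1974.

[22] C.-S. Yeh, I. S. Reed, and T. K. Truong, "Systolic multipliers for finite fields $GF(2^m)$," *IEEE Trans. Comput.*, vol. C-33, 1984.

[23] R. E. Blahut, *Algebraic Codes for Data Transmission*, Cambridge University Press, 2003.
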